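\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A greedy proof of the smooth R\'enyi achievability bounds\\
for source coding with a helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warsi proved two one-shot achievability bounds for compressing a
finite-alphabet source when the decoder receives coded side information.
Both are expressed through smooth max R\'enyi entropy and divergence, and
they were obtained by different methods. We derive both, with better
constants, from one short argument. The source encoder is fixed first, by
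ordinary binning. The helper's codewords are then chosen one at a time,
and the definition of smooth max divergence shows that each new codeword
removes a fixed fraction of the excess error. This is the classical greedy
recursion for facility location, and it takes the place of the random
codebook, the covering lemma and channel simulation. It also yields Warsi's
achievability bound under the maximum distortion criterion.
\end{abstract}

\section{Introduction}
Of the three problems treated in \cite{warsi}, source coding with a helper
is singled out there as the difficult one. We take its achievability
theorem, which comes in two versions, as the main result of that paper, and
give it a simpler proof. The Slepian--Wolf bounds and the converses in
\cite{warsi} rest on short binning and counting arguments, and we do not
revisit them. As in \cite{warsi}, all alphabets are finite, and the numbers
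of messages $2^{\ell_A}$ and $2^{\ell_B}$ are positive integers.

\paragraph{Source coding with coded side information available at the
decoder:}
Let $(X,Y)\sim p_{XY}$. Alice sees $X$, her helper Bob sees $Y$, and each
sends one message to Charlie, whose goal is to learn $X$. An
$(\ell_A,\ell_B)$ \emph{code} consists of functions
\[
e_A:\cX\to[1:2^{\ell_A}],\qquad e_B:\cY\to[1:2^{\ell_B}],\qquad
d_C:[1:2^{\ell_A}]\times[1:2^{\ell_B}]\to\cX .
\]
Its \emph{error} is $\Pr\{d_C(e_A(X),e_B(Y))\neq X\}$. In the next three
theorems $U$ is any random variable such that $X$---$Y$---$U$ is a Markov
chain. The smooth quantities are defined in Section~\ref{sec:def}.

\begin{theorem}[Achievability; {\cite[Theorem 4]{warsi}}]\label{th:first}
Let $\eps\in(0,1)$, and let $\eps_A,\eps_B,\bar\eps_B\geq0$ satisfy
$\eps_A+\eps_B\leq\eps$, $\bar\eps_B+2\sqrt{\eps_A}<\eps_B$ and
$I_\infty^{\bar\eps_B}[U;Y]\geq0$. An $(\ell_A,\ell_B)$ code with error at
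most $\eps$ exists whenever
\begin{align*}
\ell_A&\geq H_0^{\eps_A}[X|U]-\log(\eps-\eps_B),\\
\ell_B&\geq I_\infty^{\bar\eps_B}[U;Y]
   +\log\bigl[-\ln(\eps_B-\bar\eps_B-2\sqrt{\eps_A})\bigr].
\end{align*}
\end{theorem}

\begin{theorem}[Alternate achievability bounds;
{\cite[Theorem 5]{warsi}}]\label{th:second}
Let $\eps\in(0,1)$, and let $\eps_A,\eps_B>0$ satisfy
$2\eps_A+4\eps_B\leq\eps$. An $(\ell_A,\ell_B)$ code with error at most
$\eps$ exists whenever
\begin{align*}
\ell_A&\geq H_0^{\eps_A}[X|U]+\log(1/\eps_A),\\
\ell_B&\geq\max\{0,I_\infty^{\eps_B}[U;Y]+1\}+\log\ln(1/\eps_B).
\end{align*}
\end{theorem}

Both follow by substituting parameters into one bound.

\begin{theorem}\label{th:main}
Let $\alpha,\beta\in[0,1)$, $K=2^{H_0^\alpha[X|U]}$ and
$\kappa=\max\{1,2^{I_\infty^\beta[U;Y]}\}$. For all positive integers
$M=2^{\ell_A}$ and $L=2^{\ell_B}$, there is an $(\ell_A,\ell_B)$ code with
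error at most
\[
\alpha+\beta+K/M+e^{-L/\kappa}.
\]
\end{theorem}

\noindent\textbf{Related work:}
The i.i.d.\ rate region is due to Wyner \cite{wyner} and to Ahlswede and
K\"orner \cite{ak}, the latter using a maximal code construction. Miyake and
Kanaya \cite{mk} treated general sources. Other non-asymptotic bounds appear
in \cite{kuzuoka,verdu,wkt,um,ajw}. In particular, Uyematsu and Matsuta
\cite{um} work with smooth R\'enyi quantities and a refined covering lemma.

Our two tools are classical. Binning is due to Cover \cite{cover}; for its
smooth entropy form see Renner and Wolf \cite{rw}. The greedy recursion comes
from the work of Cornu\'ejols, Fisher and Nemhauser on facility location
\cite{cfn} and of Nemhauser, Wolsey and Fisher \cite{nwf}. Barman and Fawzi
applied it to point-to-point channel coding, and
\cite[Section 3.1]{bf} is the closest precedent for our
Lemma~\ref{lem:greedy}. What we add is the observation that this recursion
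handles the helper completely. Once Alice's encoder is fixed, choosing
Bob's codebook is a location problem, and the function that defines
$I_\infty^\beta$ is a fractional solution of it. The proofs below use no
cited result.

\paragraph{Source coding under maximum distortion criterion:}
Here a single encoder describes $X$, and the reconstruction is judged by a
function $d:\cX\times\cY\to\mathbb{R}^+$ through
\[
\bar\lambda_\eps(X,Y):=
\inf\bigl\{\lambda:\Pr\{d(X,Y)\leq\lambda\}>1-\eps\bigr\}.
\]
The lemma used for the helper also gives the following.

\begin{theorem}[Achievability; {\cite[Theorem 8]{warsi}}]\label{th:dist}
Let $0<2\eps_1<\eps<1$, and let $Y$ be jointly distributed with $X$ so that
$\bar\lambda_{\eps_1}(X,Y)\leq\gamma$. If
\[
\ell_A\geq\max\{0,I_\infty^{\eps_1}[X;Y]\}+\log[-\ln(\eps-2\eps_1)],
\]
then there are $e_A:\cX\to[1:2^{\ell_A}]$ and $f:[1:2^{\ell_A}]\to\cY$ with
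$\bar\lambda_\eps(X,f(e_A(X)))\leq\gamma$.
\end{theorem}

\section{One-shot covering arguments}
If Charlie knew $U$, binning would suffice. The difficulty is to replace $U$
by one of $L$ codewords, since the codeword that Bob selects need not have
the same joint law with $X$ as $U$ does. We recall how earlier proofs deal
with this.

The first proof in \cite{warsi} follows \cite{wyner,kuzuoka}. It calls a pair
$(u,y)$ good when a conditional failure probability is at most
$\sqrt{\eps_A}$, and bounds the mass of the bad pairs by Markov's inequality.
It then draws a random codebook, proves a covering estimate, and analyses
the decoder given the selected codeword. The second proof in \cite{warsi}
truncates and renormalizes the channel from $Y$ to $U$, simulates the result
by rejection sampling, bounds two $L_1$ distances, and removes the shared
randomness.

The shortest route we know from the existing literature combines binning with
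an argument of Kostina and Verd\'u \cite[Theorem 3 and Corollary 2]{kv}. One
draws a random codebook and selects the codeword of least conditional error.
This least error is written as an integral over thresholds, and Verd\'u's
covering lemma \cite{verdu} is applied at every threshold. The covering lemma
in turn needs a change of measure and an inequality such as
$(1-st)^L\leq1-s+e^{-Lt}$ for $s,t\in[0,1]$. That route can be adapted to give
Theorem~\ref{th:main}, so our claim concerns the proof and not the form of
the bound. We keep its selection rule and its change of measure. The random
codebook, the thresholds, the integral and the scalar inequality are all
replaced by a linear recursion.

Other methods rely on channel resolvability \cite{wkt}, convex splitting
\cite{ajw} or Poisson processes \cite{la}. They apply to many more networks
than ours, but each needs an auxiliary random construction and a lemma about
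it. Our proof never has to control the law of a selected codeword. Its only
random choice is Alice's binning, which is fixed before Bob's codebook is
considered.

\section{Notation and Definition}\label{sec:def}
We write $[1:L]=\{1,\dots,L\}$ and $t^+=\max\{t,0\}$, and $\log$ is the
binary logarithm. Letters of probability zero are ignored. For a probability
mass function $p$ and $\eta\in[0,1)$, let $\cB^\eta(p)$ be the set of
functions $q$ with $0\leq q\leq p$ and total mass at least $1-\eta$. The
following definitions agree with those in \cite{warsi}.

\begin{definition}[Smooth conditional entropy of order zero]
\[
H_0^\alpha[X|U]:=\min_{q\in\cB^\alpha(p_{XU})}
\log\max_u\bigl|\{x:q(x,u)>0\}\bigr|.
\]
\end{definition}
Take a minimizer $q$ and put $S_u=\{x:q(x,u)>0\}$. With
$K=2^{H_0^\alpha[X|U]}$, these lists satisfy
\begin{equation}\label{eq:lists}
|S_u|\leq K\ \text{ for all }u,\qquad \Pr\{X\notin S_U\}\leq\alpha .
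\end{equation}

\begin{definition}[Smooth max divergence from the product of the marginals]
\[
I_\infty^\beta[U;Y]:=\min_{\phi\in\cB^\beta(p_{UY})}
\log\max_{(u,y):\,p_{UY}(u,y)>0}\frac{\phi(u,y)}{p_U(u)p_Y(y)}.
\]
\end{definition}
A minimizer $\phi$ exists by compactness. With
$\kappa=\max\{1,2^{I_\infty^\beta[U;Y]}\}$, it satisfies
\begin{equation}\label{eq:phi}
\phi(u,y)\leq\kappa\,p_U(u)p_Y(y)\quad\text{for all }u,y.
\end{equation}

\section{One-shot source coding with a helper}

\subsection{Proof of Theorem \ref{th:main}}
In the lemma below, $g(u,y)$ may be read as the probability of error when Bob
sees $y$ and names the codeword $u$.

\begin{lemma}\label{lem:greedy}
Let $(U,Y)\sim p_{UY}$, $\beta\in[0,1)$ and
$\kappa=\max\{1,2^{I_\infty^\beta[U;Y]}\}$. For every
$g:\cU\times\cY\to[0,1]$ and every positive integer $L$, there are
$u_1,\dots,u_L\in\cU$ such that
\[
\E\min_{i\leq L}g(u_i,Y)\leq\E\,g(U,Y)+\beta+e^{-L/\kappa}.
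\]
\end{lemma}

\begin{proof}
Put $g_j(y)=\min_{i\leq j}g(u_i,y)$, with $g_0=1$, and $P_j=\E\,g_j(Y)$.
Given $u_1,\dots,u_j$, choose $u_{j+1}$ to make $P_{j+1}$ as small as
possible. Adding a codeword $u$ lowers $g_j(y)$ by
\[
F(u,y):=\bigl(g_j(y)-g(u,y)\bigr)^+\in[0,1],
\]
so $\max_u\E F(u,Y)=P_j-P_{j+1}$. With $\phi$ as in \eqref{eq:phi},
\begin{equation}\label{eq:step}
P_j-\E\,g(U,Y)
\overset{a}{\leq}\E F(U,Y)
\overset{b}{\leq}\beta+\sum_{u,y}\phi(u,y)F(u,y)
\overset{c}{\leq}\beta+\kappa\,(P_j-P_{j+1}),
\end{equation}
where $a$ is $t\leq t^+$; $b$ holds because $F\leq1$ and $p_{UY}-\phi$ is
nonnegative with mass at most $\beta$; and $c$ holds because, by
\eqref{eq:phi} and $F\geq0$, the sum is at most
$\kappa\sum_up_U(u)\,\E F(u,Y)$.

Set $\delta=\E\,g(U,Y)+\beta$. Then \eqref{eq:step} reads
\[
P_{j+1}-\delta\leq(1-1/\kappa)(P_j-\delta).
\]
Since $\kappa\geq1$ and $P_0-\delta\leq1$, we get
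$P_L-\delta\leq(1-1/\kappa)^L\leq e^{-L/\kappa}$.
\end{proof}

\noindent\textbf{Alice's encoder:}
Let $e_A:\cX\to[1:M]$ be a uniformly random function. Let $D(m,u)$ be an
element of $S_u$ that $e_A$ maps to $m$, or any element of $\cX$ if there is
none. For $x\in S_u$, we can have $D(e_A(x),u)\neq x$ only if another element
of $S_u$ has the same image as $x$, and this has probability at most $K/M$.
Averaging over $(X,U)$ and using \eqref{eq:lists}, we can fix $e_A$ and $D$
so that
\begin{equation}\label{eq:bin}
\Pr\{D(e_A(X),U)\neq X\}\leq\alpha+K/M .
\end{equation}

\noindent\textbf{Bob's encoder:}
Take $u_1,\dots,u_L$ from Lemma~\ref{lem:greedy}, applied to
\[
g(u,y):=\Pr\{D(e_A(X),u)\neq X\mid Y=y\}.
\]
Let $e_B(y)$ be an index $i$ that minimizes $g(u_i,y)$.

\medskip
\noindent\textbf{Decoding:}
Charlie outputs $d_C(m,i):=D(m,u_i)$.

\medskip
\noindent\textbf{Probability of error:}
Given $Y=y$, the code fails with probability exactly $\min_ig(u_i,y)$. By
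Lemma~\ref{lem:greedy}, its error is at most
$\E\,g(U,Y)+\beta+e^{-L/\kappa}$. The Markov condition $p_{X|UY}=p_{X|Y}$
shows that $\E\,g(U,Y)$ is the left side of \eqref{eq:bin}, and the theorem
follows.\qed

\subsection{Proof of Theorems \ref{th:first} and \ref{th:second}}
For Theorem~\ref{th:first}, take $\alpha=\eps_A$ and $\beta=\bar\eps_B$. The
hypotheses give $\kappa=2^{I_\infty^\beta[U;Y]}$, $K/M\leq\eps-\eps_B$ and
$e^{-L/\kappa}\leq\eps_B-\bar\eps_B-2\sqrt{\eps_A}$. By
Theorem~\ref{th:main}, the error is at most
$\eps+\eps_A-2\sqrt{\eps_A}\leq\eps$.

For Theorem~\ref{th:second}, take $\alpha=\eps_A$ and $\beta=\eps_B$. The
hypotheses give $K/M\leq\eps_A$ and $L\geq\kappa\ln(1/\eps_B)$. The error is
therefore at most $2\eps_A+2\eps_B\leq\eps$.\qed

\subsection{Relation to previous works}
These substitutions leave room to spare. In Theorem~\ref{th:first}, both
occurrences of $2\sqrt{\eps_A}$ may be replaced by $\eps_A$. In
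Theorem~\ref{th:second}, the term $+1$ may be deleted and $4\eps_B$ may be
replaced by $2\eps_B$.

Watanabe, Kuzuoka and Tan \cite{wkt} obtained a bound whose leading term is
the probability of a union of two events, in place of a sum such as
$\alpha+\beta$. The greedy argument gives a bound of this kind too. Fix any
real numbers $K,\kappa\geq1$ and put
\[
S_u=\{x:p_{X|U}(x|u)\geq1/K\},\qquad
G=\{(u,y):p_{UY}(u,y)\leq\kappa\,p_U(u)p_Y(y)\},
\]
so that $|S_u|\leq K$. Raise $g$ to $1$ outside $G$. It remains an upper bound
on the conditional error, and the binning argument now fixes $e_A$ with
$\E\,g(U,Y)\leq\Pr\{X\notin S_U\text{ or }(U,Y)\notin G\}+K/M$. Since $F$
vanishes outside $G$, the chain \eqref{eq:step} holds with $\beta=0$ and with
$\phi$ equal to $p_{UY}$ on $G$ and zero elsewhere. The resulting code has
error at most
\[
\Pr\{X\notin S_U\text{ or }(U,Y)\notin G\}+K/M+e^{-L/\kappa}.
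\]

\section{One-shot source coding under maximum distortion criterion}

\subsection{Proof of Theorem \ref{th:dist}}
The distortion takes finitely many values. Hence, for $\eta\in(0,1)$ and any
$\cY$-valued $Z$, the condition $\bar\lambda_\eta(X,Z)\leq\gamma$ is
equivalent to $\Pr\{d(X,Z)>\gamma\}<\eta$.

Apply Lemma~\ref{lem:greedy} to the pair $(Y,X)$, with $\beta=\eps_1$,
$L=2^{\ell_A}$ and $g(y,x)$ the indicator of $d(x,y)>\gamma$. Since
$I_\infty^{\eps_1}$ is symmetric in its arguments, the hypothesis on $\ell_A$
gives $e^{-L/\kappa}\leq\eps-2\eps_1$. Let $f(1),\dots,f(L)$ be the points
that the lemma supplies, and let $e_A(x)$ be an index $i$ that minimizes
$d(x,f(i))$. Then
\[
\Pr\{d(X,f(e_A(X)))>\gamma\}
\leq\Pr\{d(X,Y)>\gamma\}+\eps_1+(\eps-2\eps_1)<\eps,
\]
as required.\qed

\section{Conclusion}
For finite alphabets, the achievability bounds of \cite{warsi} for the helper
problem and for maximum distortion reduce to the inequality \eqref{eq:step}
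about one additional codeword. This also explains the doubly logarithmic
terms in those bounds. Each codeword multiplies the excess error by at most
$1-1/\kappa$, so $\lceil\kappa\ln(1/\eta)\rceil$ codewords bring it down to
$\eta$.

\begin{thebibliography}{99}
\bibitem{warsi} N.~A. Warsi, ``Simple one-shot bounds for various source
coding problems using smooth R\'enyi quantities,'' \emph{Probl. Inf.
Transm.}, vol.~52, 2016. Theorem numbers refer to arXiv:1511.08538.

\bibitem{wyner} A.~D. Wyner, ``On source coding with side information at the
decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{ak} R.~Ahlswede and J.~K\"orner, ``Source coding with side
information and a converse for degraded broadcast channels,'' \emph{IEEE
Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{mk} S.~Miyake and F.~Kanaya, ``Coding theorems on correlated general
sources,'' \emph{IEICE Trans. Fundamentals}, vol.~E78-A, 1995.

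\bibitem{kuzuoka} S.~Kuzuoka, ``A simple technique for bounding the redundancy
of source coding with side information,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{verdu} S.~Verd\'u, ``Non-asymptotic achievability bounds in multiuser
information theory,'' in \emph{Proc. 50th Allerton Conference}, 2012.

\bibitem{wkt} S.~Watanabe, S.~Kuzuoka and V.~Y.~F. Tan, ``Nonasymptotic and
second-order achievability bounds for coding with side-information,''
\emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. arXiv:1301.6467.

\bibitem{um} T.~Uyematsu and T.~Matsuta, ``Source coding with side information
at the decoder revisited,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{ajw} A.~Anshu, R.~Jain and N.~A. Warsi, ``A unified approach to
source and message compression,'' arXiv:1707.03619, 2017.

\bibitem{cover} T.~M. Cover, ``A proof of the data compression theorem of
Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory},
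vol.~21, 1975.

\bibitem{rw} R.~Renner and S.~Wolf, ``Simple and tight bounds for information
reconciliation and privacy amplification,'' in \emph{Proc. ASIACRYPT}, 2005.

\bibitem{cfn} G.~Cornu\'ejols, M.~L. Fisher and G.~L. Nemhauser, ``Location of
bank accounts to optimize float: an analytic study of exact and approximate
algorithms,'' \emph{Management Science}, vol.~23, pp.~789--810, 1977.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher, ``An analysis of
approximations for maximizing submodular set functions---I,'' \emph{Math.
Programming}, vol.~14, 1978.

\bibitem{bf} S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. Section numbers refer
to arXiv:1508.04095.

\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Nonasymptotic noisy lossy source
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1401.5125.

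\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot
achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf.
Theory}, vol.~67, 2021. arXiv:1812.03616.
\end{thebibliography}
\end{document}
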